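\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Cost Reduction with Unsure Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Letting crowd workers declare themselves unsure can improve the labels that are returned, but the declined questions must still be paid for. Ding and Zhou gave an explicit threshold, computed from the mean and variance of the crowd, and a sufficient condition for this threshold to reduce the cost of majority voting. We prove their theorem by one application of Markov's inequality, with no integral estimates and no optimization. The same few lines prove both of its forms, for quality ensured mechanisms and for unsure mechanisms, and replace the constant $\sqrt3$ by $4$. A variant shows that the first form holds without the assumption that excludes workers of very low ability.
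\end{abstract}

\section{Introduction}

Crowdsourcing produces reliable labels by combining many unreliable ones, and each of them has a price. A requester may therefore want answers only from workers whose ability, or confidence, reaches a threshold. Raising the threshold makes the answers better but also rarer, so it is not obvious when money is saved.

\citet{DZ} answered this question with the threshold
\[
T=\mu+\tfrac12\sqrt{1-\sqrt{1-4\sigma^2}},
\]
where $\mu$ and $\sigma^2$ are the mean and variance of the worker ability $\theta$. In their proof, $T$ comes out of an optimization problem. Our proof starts from a different reading of the formula. Put $s=\sqrt{1-4\sigma^2}$. Under their assumptions, $Z=1-4(\theta-\mu)^2$ is nonnegative with mean $s^2$, so it exceeds $s$ with probability at most $s$. And $Z$ exceeds $s$ exactly when $|\theta-\mu|<T-\mu$. This is all the probability theory that the theorem needs.

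We use this observation in three ways. First, we prove the main theorem of Ding and Zhou, their theorem 1, with a better constant. Second, we obtain their theorem 2, on unsure mechanisms, whose proof they omit. Third, we show that the new constant is optimal in our bound, and that one hypothesis of their theorem 1 can be removed.

Section \ref{RW} describes earlier work and what we take from it, and section \ref{PF} fixes the model. Sections \ref{GA} and \ref{UA} prove the two theorems. Section \ref{D} treats the constant and the removable hypothesis, and section \ref{C} sums up.

\section{Related Work}\label{RW}

The worker model goes back to \citet{DS}, and the version with anonymous random workers to \citet{KOS}. The error of majority voting in such models is studied by \citet{LY} and \citet{GLZ}. Workers who may decline a question appear in work on active learning \citep{ZTZ}, on payment rules \citep{SZ} and on weighted aggregation \citep{LVVV}. \citet{Karge} determines the error exponent of majority voting with abstention and studies the optimal participation threshold. That threshold depends on the whole ability distribution, whereas the one considered here uses two moments. Our lemma \ref{cost} is the Chernoff bound of his theorem 2 in a weaker form.

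The closest work is \citet{DZ}, which contains the only earlier proof of the main theorem that we know. We refer throughout to the arXiv version. That proof writes the variance as an integral of tail probabilities, splits the integral, and applies the Cauchy--Schwarz inequality and a quartic estimate. This gives a lower bound on $\Pr(|\theta-\mu|\ge r)$ for all $0<r<\sigma$, their lemma 6. It then relaxes the resulting cost bound and optimizes over $r$, by differentiating a rational function, solving a quadratic equation and checking that the root is feasible.

We keep their plan of bounding the two-sided tail by means of the variance and then dividing it between the two sides. Our inequality (\ref{margin}) is their relaxation, evaluated at the final threshold. The integral lemma and the optimization both disappear. Applying Markov's inequality to the gap between a bounded variable and its upper bound is a classical device, known as the reverse Markov inequality; see the ``basic inequality'' of \citet{Loeve} or \citet[lemma B.1]{SSBD}. What we add is the observation that, for the threshold of Ding and Zhou, this device is applied exactly at the square root of the mean, so that their formula can be read off.

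\section{Problem Formulation}\label{PF}

The model is that of \citet{DZ}. A task has a true label $y\in\{-1,1\}$. Workers are drawn independently from a crowd. Each has an \textbf{ability} $\theta\in[0,1]$, which is the probability that his or her label is correct, and a \textbf{confidence} $c\in[1/2,1]$. The mean ability $\mu$ exceeds $1/2$, and it is assumed that
\begin{equation}\label{support}
\Pr(\theta<\mu-1/2)=0.
\end{equation}

Given a threshold $T$, a \textbf{quality ensured mechanism} takes a label from a worker exactly when $\theta\ge T$, and an \textbf{unsure mechanism} does so exactly when $c\ge T$. The labels taken are combined by majority voting, and we count a tie as an error. The \textbf{cost} is the number of workers drawn, whether or not they supply a label.

Let $X\in[0,1]$ be a random variable with mean $\mu>1/2$ and variance $\sigma^2>0$. Since $X^2\le X$, we have $\sigma^2\le\mu(1-\mu)<1/4$. We attach to $X$ the quantities
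\begin{equation}\label{notation}
\begin{gathered}
s=\sqrt{1-4\sigma^2}\in(0,1),\qquad r=\tfrac12\sqrt{1-s}=\frac{\sigma}{\sqrt{1+s}},\\
\gamma=\frac{\Pr(X\le\mu-r)}{\Pr(X\ge\mu+r)}.
\end{gathered}
\end{equation}
The two forms of $r$ agree because $(1-s)(1+s)=4\sigma^2$. The hypotheses of Ding and Zhou have $\sigma^2$ and $\Pr(X\ge\mu+r)$ in denominators, so both are positive whenever those hypotheses hold.

The only probabilistic inequality we use is the following.

\begin{lemma}[Markov's inequality]\label{markov}
If $Z\ge0$ almost surely and $a>0$, then $\Pr(Z\ge a)\le\E[Z]/a$.
\end{lemma}
\begin{proof}
Take expectations in $a\,\mathbb I(Z\ge a)\le Z$.
\end{proof}

\section{Analysis on the Quality Ensured Mechanisms}\label{GA}

We begin with a cost bound. It explains the definition of effectiveness, and it is not used in the proof of either theorem.

\begin{lemma}\label{cost}
Let $0<\delta<1$. Suppose that a random worker supplies a label with probability at least $q>0$, and that a supplied label is correct with probability at least $\tau>1/2$. Then majority voting is correct with probability at least $1-\delta$ whenever the cost $m$ satisfies
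\[
m\ge\frac{2\log(1/\delta)}{(2\tau-1)^2q}.
\]
\end{lemma}
\begin{proof}
Let $p\ge q$ and $u\ge\tau$ be the two probabilities. Let $V_i$ be $1$, $-1$ or $0$ according as worker $i$ supplies the right label, the wrong label or none. For $0<z<1$, lemma \ref{markov} and independence give
\[
\Pr\Big(\sum_{i=1}^m V_i\le0\Big)\le\big(\E[z^{V_1}]\big)^m=\Big(1-p+p\Big(uz+\frac{1-u}{z}\Big)\Big)^m .
\]
As $z\to\sqrt{(1-u)/u}$, the inner bracket tends to $\sqrt{1-(2u-1)^2}\le1-(2u-1)^2/2$. So the error probability is at most $\exp(-mp(2u-1)^2/2)\le\delta$.
\end{proof}

With no mechanism, take $q=1$ and $\tau=\mu$. For a quality ensured mechanism with $T>1/2$, take $q=\Pr(\theta\ge T)$ and $\tau=T$. These two cases imply lemmas 3 and 5 of \citet{DZ}, who compare the two costs as follows.

\begin{definition}\label{def1}
Let $\eta=\Pr(\theta\ge T)$. The quality ensured mechanism with threshold $T$ is at least \textbf{$\alpha$-effective} if
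\[
\frac1{(2T-1)^2\eta}\le\frac1{(2\mu-1)^\alpha}.
\]
\end{definition}

The value $\alpha=2$ matches the bound for voting with no mechanism, and smaller values improve on it. We now come to the main theorem.

\begin{theorem}[Ding and Zhou, theorem 1]\label{main}
Let the ability $\theta$ have mean $\mu>1/2$ and variance $\sigma^2$, and assume (\ref{support}). Define $s,r,\gamma$ by (\ref{notation}) with $X=\theta$. If
\begin{equation}\label{hyp}
(1+\gamma)\frac{(1+s)^2}{\sqrt3\,\sigma^2[2\sigma^2+(2\mu-1)]^2}\le\frac1{(2\mu-1)^\alpha},
\end{equation}
then the quality ensured mechanism with threshold $T=\mu+r$ is at least $\alpha$-effective.
\end{theorem}

\begin{proof}
By (\ref{support}) and $\theta\le1<\mu+1/2$, the variable $Z=1-4(\theta-\mu)^2$ is almost surely nonnegative. Its mean is $s^2$, so Markov's inequality gives $\Pr(Z>s)\le s$. Since $s=1-4r^2$, this says that
\begin{equation}\label{tail}
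(1+\gamma)\eta=\Pr(|\theta-\mu|\ge r)=\Pr(Z\le s)\ge1-s=\frac{4\sigma^2}{1+s}.
\end{equation}
Since $r=\sigma/\sqrt{1+s}$ and $2\mu-1>0$, we also have
\begin{equation}\label{margin}
(2T-1)^2=[2r+(2\mu-1)]^2\ge\frac{[2\sigma+(2\mu-1)]^2}{1+s}.
\end{equation}
Multiplying (\ref{tail}) by (\ref{margin}) and inverting gives
\begin{equation}\label{strong}
\frac1{(2T-1)^2\eta}\le(1+\gamma)\frac{(1+s)^2}{4\sigma^2[2\sigma+(2\mu-1)]^2}.
\end{equation}
This is at most the left side of (\ref{hyp}), because $4\ge\sqrt3$ and $\sigma\ge\sigma^2$.
\end{proof}

The proof gives slightly more than the statement: the left side of (\ref{hyp}) may be replaced by the smaller right side of (\ref{strong}). The term $2\sigma$ is already present in the calculation of Ding and Zhou, so the gain over their argument is the constant $4$.

\section{Analysis on the Unsure Mechanisms}\label{UA}

For unsure mechanisms, \citet{DZ} add an unpaid \textbf{worker testing stage}. A worker is admitted only after answering $k$ tasks with known labels correctly. This event is written $passed$, and given $\theta$ it has probability $\theta^k$. The assumptions of section \ref{PF} on the ability refer to the crowd before the test. Table \ref{tab} lists the notation.

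\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\
\hline
$M$ & $\Pr(passed)=\E[\theta^k]$, over the untested crowd\\
$\mu_{\theta,0},\ \mu_{\theta,1}$ & mean ability before and after the test\\
$\mu_{c,1}$ & mean confidence after the test\\
$\eta_{\theta,0},\ \eta_{\theta,1}$ & $\Pr(\theta\ge T)$ and $\Pr(\theta\ge T\mid passed)$\\
$\eta_{c,1}$ & $\Pr(c\ge T\mid passed)$\\
$\rho$ & $\Pr(c\ge T\mid\theta\ge T,\ passed)/\eta_{c,1}$\\
\hline
\end{tabular}
\caption{Notation for the unsure mechanisms.}\label{tab}
\end{table}

Their analysis has two cases, with constants $k_0>0$ and $k_1\ge0$. To treat both at once, we name a variable $X$ and a factor $B>0$ in each.
\begin{itemize}
\item \emph{Case 1:} $\eta_{c,1}\ge\eta_{\theta,1}$. Here $X$ is the ability before the test, and $B=\mu_{\theta,0}^k/M^{1-k_0}$.
\item \emph{Case 2:} $\eta_{c,1}<\eta_{\theta,1}$. Here $X$ is the confidence after the test, and $B=\mu_{c,1}^{k_1}$.
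\end{itemize}
In this section $\mu$ and $\sigma^2$ denote the mean and variance of $X$, and $\eta=\Pr(X\ge T)$. At a given threshold $T$, their conditions (12)--(16) become
\begin{equation}\label{cond}
T>\mu,\qquad B\mu\ge\frac12,\qquad
\rho\ge\begin{cases}M^{k_0}/\eta_{\theta,0}&\text{in case 1,}\\ B/\eta_{c,1}&\text{in case 2.}\end{cases}
\end{equation}
As before, a cost bound motivates the definition. The one below implies their lemma 7.

\begin{lemma}\label{cost2}
Assume (\ref{cond}). Put $q=T^k\eta_{\theta,0}/M$ and $\tau=T^{k+1}/M^{1-k_0}$ in case 1, and $q=\eta_{c,1}$ and $\tau=BT$ in case 2. Then the cost bound of lemma \ref{cost} holds for the unsure mechanism with these $q$ and $\tau$.
\end{lemma}
\begin{proof}
Bayes' rule gives $\eta_{\theta,1}\ge T^k\eta_{\theta,0}/M$. So in both cases an admitted worker supplies a label with probability $\eta_{c,1}\ge q$. Such a label is correct with probability at least
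\[
T\Pr(\theta\ge T\mid c\ge T,\ passed)=T\eta_{\theta,1}\rho\ge\tau .
\]
The last step uses (\ref{cond}), together with the bound on $\eta_{\theta,1}$ just given in case 1, and with $\eta_{\theta,1}>\eta_{c,1}$ in case 2. Finally, $\tau\ge BT>B\mu\ge1/2$.
\end{proof}

Ding and Zhou replace $\tau$ by its lower bound $BT$, and drop the factor $T^k/M$ from $q$ in case 1. This leads to their definition 3.

\begin{definition}\label{def2}
The unsure mechanism with threshold $T$ and $k$ test tasks is at least \textbf{$\alpha$-effective} if
\[
\frac1{(2BT-1)^2\eta}\le\frac1{(2\mu_{\theta,1}-1)^\alpha}.
\]
\end{definition}

\begin{theorem}[Ding and Zhou, theorem 2]\label{unsure}
Let $j\in\{1,2\}$, take $X$ and $B$ as in case $j$, define $s,r,\gamma$ by (\ref{notation}), and put $T=\mu+r$. Suppose that case $j$ and (\ref{cond}) hold at this threshold, and that the untested crowd satisfies (\ref{support}). If
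\begin{equation}\label{hyp2}
(1+\gamma)\frac{(1+s)^2}{\sqrt3\,\sigma^2[2B\sigma^j+(2B\mu-1)]^2}\le\frac1{(2\mu_{\theta,1}-1)^\alpha},
\end{equation}
then the unsure mechanism with threshold $T$ and $k$ test tasks is at least $\alpha$-effective.
\end{theorem}

The exponent $j$ reproduces their equations (21) and (24) as printed.

\begin{proof}
In both cases $\mu>1/2$ and $|X-\mu|\le1/2$ almost surely. In case 1 this is as in theorem \ref{main}, and in case 2 it holds because $X\in[1/2,1]$ is not constant. Hence (\ref{tail}) holds with $X$ in place of $\theta$. Since $2B\mu-1\ge0$,
\[
(2BT-1)^2=[2Br+(2B\mu-1)]^2\ge\frac{[2B\sigma+(2B\mu-1)]^2}{1+s}.
\]
Multiplying by (\ref{tail}) and inverting gives
\[
\frac1{(2BT-1)^2\eta}\le(1+\gamma)\frac{(1+s)^2}{4\sigma^2[2B\sigma+(2B\mu-1)]^2}.
\]
This is at most the left side of (\ref{hyp2}), because $4\ge\sqrt3$ and $\sigma\ge\sigma^j$.
\end{proof}

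\section{Discussion on the Constant and the Support Assumption}\label{D}

We return to the notation of section \ref{GA}. The constant $4$ in (\ref{strong}) cannot be increased. To see this, let $1/2<\mu<1$, and let $\theta$ take the values $1$ and $2\mu-1$ with probability $1/2$ each. Then (\ref{support}) holds and $r<\sigma=1-\mu$, so $\eta=1/2$ and $\gamma=1$. As $\mu\downarrow1/2$ we have $\sigma\to1/2$, $s\to0$ and $T\to1$, and both sides of (\ref{strong}) tend to $2$.

The slack between (\ref{strong}) and (\ref{hyp}) can instead be spent on removing (\ref{support}). This is useful because (\ref{support}) fails for every ability distribution with full support on $[0,1]$ and $\mu>1/2$, including the Beta distributions.

\begin{proposition}
Theorem \ref{main} remains true without assumption (\ref{support}).
\end{proposition}
\begin{proof}
Since $\eta>0$, we have $\mu+r\le1$, and so $|\theta-\mu|\le\mu\le1-r$. Put $p=\Pr(|\theta-\mu|\ge r)=(1+\gamma)\eta$. Then
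\[
r^2(1+s)=\sigma^2\le r^2(1-p)+(1-r)^2p=r^2+(1-2r)p .
\]
As $s=1-4r^2$ and $0<2r<1$, this gives $p\ge r^2(1+2r)$. Moreover,
\[
(1+2r)(1+s)\ge1+2r+s\ge1+4r^2+s=2 .
\]
Therefore $(1+\gamma)\eta\ge2r^2/(1+s)=2\sigma^2/(1+s)^2$. Also $r\ge\sigma/2\ge\sigma^2$, so $2T-1\ge2\sigma^2+(2\mu-1)$. Since $2\ge\sqrt3$, these two bounds show that $1/((2T-1)^2\eta)$ is at most the left side of (\ref{hyp}).
\end{proof}

\section{Conclusions}\label{C}

The threshold of Ding and Zhou is the ability above the mean at which $1-4(\theta-\mu)^2$ equals the square root of its expectation. Markov's inequality at that level proves their sufficient conditions for both kinds of mechanism, with the constant $4$ in place of $\sqrt3$. For quality ensured mechanisms, their original condition remains sufficient when workers of very low ability are present.

\end{document}
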